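# A Curse of Dimensionality for Bellman Inequalities over Any Fixed Basis, and an Escape Through Point-wise Maxima

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many basis functions the Bellman inequality needs to give a tight lower bound for a discounted control problem with $n$ states, started at the origin. We consider Lipschitz plants whose growth is dominated by the discount factor, with costs of quadratic growth, standard Gaussian noise, and an arbitrarily weak input that can move the state in every direction. Fix any $\exp(c\sqrt n)$ continuous basis functions, independently of the orientation of the plant. For most orientations, we prove that the resulting bound is at most $\varepsilon n$ above the optimal cost under $\pm1$ noise. This applies to the linear programming approach, to iterated Bellman inequalities, and to the convexified point-wise maximum approach with any number of pieces. The exponent $1/2$ is sharp. The exact point-wise maximum constraint is not subject to this limit. We give box-constrained linear-quadratic problems on which the bounds above are an arbitrarily small fraction of the optimal cost, while a maximum of $O(n)$ polynomials of degree $O(\log n)$ certifies nearly all of it.

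## I. Introduction

Stochastic optimal control problems with many states are usually handled with sub-optimal policies, and a lower bound on the optimal cost tells the designer how much such a policy can lose. The linear programming (LP) approach to approximate dynamic programming [2], [3] supplies these bounds. It searches the span of a set of basis functions for a function that satisfies the Bellman inequality. Its appeal rests on the hope that a basis of moderate size remains adequate as the dimension grows.

The approach has been strengthened by iterating the inequality [4] and by using polynomials of higher degree [5]. Existing guarantees bound the error by the best approximation of the value function in a weighted uniform norm [3], [6], or give rates in the degree for a fixed problem [7]. They do not determine how large the basis must be in high dimension. Classical lower bounds for fixed bases [8] concern mean-square approximation, which is not the obstacle here. Costs are of order $n$, and a function with gradient $O(\sqrt n+|x|)$ is within $O(\sqrt n)$ of a constant in Gaussian mean square.

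Beuchat, Warrington and Lygeros [1], building on [9], replace the single function by a point-wise maximum of several. The resulting Bellman inequality is non-convex. They convexify it with Jensen's inequality and the S-procedure, and report tighter bounds using convex quadratic pieces. This raises two questions. Can the point-wise maximum formulation do something that no larger basis of reasonable size can do? If so, does the advantage survive the convexification?

For the plants of Section II, the answers are yes and no, respectively. Our contributions are:

- We prove that, when a weak input acts in every direction, all of these convex methods with $\exp(c\sqrt n)$ basis functions are insensitive to the shape of the noise. For most orientations of the plant, their bound is valid up to $\varepsilon n$ for any prescribed symmetric, bounded, i.i.d. noise of the same variance. For polynomials of degree at most $c\sqrt n/\log n$ this holds in every orientation.
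- We prove that the exact point-wise maximum constraint, with $O(n)$ polynomials of degree $O(\log n)$, recovers up to $\varepsilon n$ any bound certified by a sum of $n$ ridge functions with a common bounded profile and a contractive matrix of directions. Convex quadratic pieces remain insensitive to the shape of the noise unless there are $\exp(\Omega(n))$ of them.
- We exhibit box-constrained linear-quadratic problems on which the two kinds of bound differ by any prescribed factor. On these problems iterated inequalities of degree $O(\sqrt n)$ close the gap, so the exponent $1/2$ cannot be increased.

To our knowledge, no such lower bound or separation was previously known for Bellman inequalities. The proofs adapt ideas from complexity theory. Passing from polynomials to arbitrary bases is in the spirit of the pattern matrix method [10]. Moment matching with hidden directions appears in [11], spherical harmonics play a related role in [12], and heavy-tailed witnesses for degree $\sqrt n$ appear in [13]. The random blocks in our construction are inspired by circuits for approximate majority [14].

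Section II sets up the formulations, Section III gives the main results, and Section IV applies them. The longer proofs are in the appendices.

## II. Dynamic Programming (DP) Formulation

### A. Stochastic Optimal Control Formulation and Assumptions

Write $|\cdot|$ for the Euclidean norm, $t_+=\max\{t,0\}$, and
$$B_\eta=\{x\in\mathbb R^n:|x|\le\eta\sqrt n\}.$$
The plant is
$$x_{t+1}=f(x_t,u_t)+v_t+\xi_t,\qquad u_t\in\mathcal U,\quad v_t\in\mathcal D, \tag{1}$$
where the $\xi_t\sim\mathcal N(0,I_n)$ are independent and $\mathcal U,\mathcal D$ are non-empty compact sets. The stage cost is $l(x,u)+r|v|^2$ and the discount factor is $\gamma\in(0,1)$. The Bellman operator is
$$\mathcal TV(x)=\inf_{u,v}\big\{l(x,u)+r|v|^2+\gamma\,\mathbb E V(f(x,u)+v+\xi)\big\}.$$
The optimal cost $V^*$ satisfies $V^*=\mathcal TV^*$ [15]. We seek lower bounds on $V^*(0)$. The following assumption holds throughout.

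**Assumption II.1.** The functions $f$ and $l\ge0$ are continuous, and $0\in\mathcal D\subseteq B_1$. There are constants $a,L$ with $\gamma a^2<1$ and $0\le r\le L$ such that, for all $x,x',u$,
$$|f(x,u)-f(x',u)|\le a|x-x'|,\qquad |f(0,u)|\le L\sqrt n,$$
$$|l(x,u)-l(x',u)|\le L(\sqrt n+|x|+|x'|)\,|x-x'|,\qquad l(0,u)\le Ln .$$

The symbol $C_0$ denotes constants that depend only on $(a,L,\gamma)$. Constants $c,C>0$ may also depend on other fixed parameters, but never on $n$.

For some $\beta<1$, every successor state $x^+$ satisfies
$$\gamma\,\mathbb E|x^+|^2\le\beta|x|^2+C_0n. \tag{2}$$
Hence, under every policy,
$$\sum_t\gamma^t\,\mathbb E(n+|x_t|^2)\le C_0(n+|x_0|^2), \tag{3}$$
and the terms decay geometrically, uniformly in the policy. Both statements hold for any centered noise with covariance $I_n$.

It follows that $V^*(x)\le L_*(n+|x|^2)$ for a constant $L_*=L_*(a,L,\gamma)$. It also follows that any continuous $V\le\mathcal TV$ of at most quadratic growth satisfies $V\le V^*$.

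### B. Linear Programming (LP) Formulation

Let $\mathcal F$ be a finite-dimensional linear space of continuous functions on $\mathbb R^n$. A *chain* is a sequence of continuous under-estimators linked by the Bellman inequality:
$$V_t\le V^*,\qquad V_t\le\mathcal TV_{t+1},\qquad t=0,1,\dots \tag{4}$$
Let $\mathrm{LB}(\mathcal F)$ be the supremum of $V_0(0)$ over chains in $\mathcal F$.

The LP approach [3] uses constant chains, and iterated Bellman inequalities [4] use periodic chains. Imposing (4) through a sufficient condition, such as a sum-of-squares certificate of any order [5], can only lower the bound.

### C. Point-wise Maximum Formulation

The formulation of [1] takes $V_1,\dots,V_J\in\mathcal F$ and imposes
$$V=\max_jV_j,\qquad V\le\mathcal TV. \tag{5}$$
We call (5) the *exact* constraint. The convexification in [1, Appendix A] uses constant multipliers $\lambda_{jk}\ge0$. After its epigraph variable is eliminated, it requires $\sum_k\lambda_{jk}\le\gamma$ and
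$$V_j(x)\le l(x,u)+r|v|^2+\sum_k\lambda_{jk}\,\mathbb E V_k(x^+)\quad\text{for all }j,x,u,v. \tag{6}$$
With this convexification, the algorithms of [1] produce families satisfying (6) when started from zero or from a solution of iterated Bellman inequalities.

**Lemma II.2.** If under-estimators $V_1,\dots,V_J\in\mathcal F$ satisfy (6), then $\max_jV_j(0)\le\mathrm{LB}(\mathcal F)$, whatever the value of $J$.

*Proof.* Let $\mathcal K$ be the convex hull of $0,V_1,\dots,V_J$. Convex combinations of (6) and $0\le l$ show that every $V\in\mathcal K$ has some $V'\in\mathcal K$ with $V\le\mathcal TV'$. So each $V_j$ starts a chain. ∎

## III. Approximate Dynamic Programming (ADP)

### A. The limit of a fixed basis

A basis tailored to the plant could contain $V^*$, so a lower bound must restrict what the basis knows. We withhold only the orientation. For an orthogonal matrix $O$, let
$$\mathcal F_O=\{x\mapsto V(Ox):V\in\mathcal F\}.$$
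The space $\mathcal F$ may depend on all of the problem data, but not on $O$.

Let $\rho$ be a symmetric law on $\mathbb R$ with bounded support and variance one, and let $\zeta\sim\rho^{\otimes n}$. The *$\rho$-problem* is (1) with $x_0=0$, $v_t\equiv0$, and noise distributed as $\zeta$. Denote its optimal cost by $\mathrm{Opt}_\rho$.

**Theorem III.1.** Suppose that $B_\delta\subseteq\mathcal D$ for some $\delta>0$, and let $\varepsilon>0$. There are $c,C>0$, depending only on $(a,L,\gamma,\delta,\rho,\varepsilon)$, such that every space $\mathcal F$ of dimension $K\ge1$ satisfies
$$\mathrm{LB}(\mathcal F_O)\le\mathrm{Opt}_\rho+\varepsilon n$$
for all $O$ outside a set of Haar probability at most $CKe^{-c\sqrt n}$.

The space $\mathcal P_d$ of polynomials of degree at most $d$ is invariant under every $O$, and its dimension is at most $(n+1)^d$. This gives a statement with no randomness.

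**Corollary III.2.** Under the same hypotheses, $\mathrm{LB}(\mathcal P_d)\le\mathrm{Opt}_\rho+\varepsilon n$ whenever $n\ge C$ and $d\le c\sqrt n/\log n$.

The idea is that a chain must be valid against every use of the weak input. That input can add rare, tall spikes of small total energy to the noise. With suitable spikes, a small basis cannot distinguish Gaussian noise from a slightly perturbed copy of $\zeta$.

To make this precise, fix $\eta>0$ with $(a+1)\eta\le\delta$, and define
$$V^{\downarrow}(y)=\inf_{s\in B_\eta}\mathbb E V(y+s+\xi),\qquad V^{\uparrow}(x)=\max_{e\in B_\eta}V(x+e)_+ .$$
We study the inequality
$$V^{\downarrow}(y)\le\mathbb E V^{\uparrow}(y+\zeta)+\Delta(y)\quad\text{for all }y. \tag{7}$$

**Lemma III.3.** Suppose that $B_\delta\subseteq\mathcal D$, and that all members of a chain satisfy (7) with the same Borel function $\Delta\ge0$. Take any policy for the $\rho$-problem, with cost $G$, and put $y_t=f(x_t,u_t)$ along its trajectory. Then
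$$V_0(0)\le G+C_0\eta n+\sum_t\gamma^t\,\mathbb E\Delta(y_t).$$

*Proof.* Fix $x,u$ and put $y=f(x,u)$. For $e,s\in B_\eta$, the input $v=y-f(x+e,u)+s$ lies in $B_{(a+1)\eta}\subseteq\mathcal D$. Apply (4) at $x+e$ with the inputs $(u,v)$. Assumption II.1 gives
$$V_t(x+e)\le l(x,u)+C_0\eta(n+|x|^2)+\gamma\,\mathbb EV_{t+1}(y+s+\xi).$$
Take the infimum over $s$ and apply (7). The resulting right side is non-negative and does not depend on $e$, so
$$V_t^{\uparrow}(x)\le l(x,u)+C_0\eta(n+|x|^2)+\gamma\,\mathbb EV^{\uparrow}_{t+1}(y+\zeta)+\Delta(y).$$
Iterate this along the trajectory and use (3). The terminal term tends to zero because $V_t^{\uparrow}(x)\le C_0(n+|x|^2)$. ∎

**Lemma III.4.** Let $\Delta_O(y)$ be the supremum of $V^{\downarrow}(y)-\mathbb EV^{\uparrow}(y+\zeta)$ over all $V\in\mathcal F_O$ with $V\le L_*(n+|\cdot|^2)$. Then $\Delta_O(y)$ is non-negative and Borel in $(O,y)$. For every $y$ and Haar distributed $O$,
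$$\mathbb E_O\Delta_O(y)\le CK(n+|y|^2)e^{-c\sqrt n},$$
where $c,C$ depend only on $(L_*,\eta,\rho)$.

*Proof.* See Appendix B, which uses Appendix A. ∎

*Proof of Theorem III.1.* Choose $\eta$ so small that the term $C_0\eta n$ in Lemma III.3 is at most $\varepsilon n/3$. Choose a policy for the $\rho$-problem with cost at most $\mathrm{Opt}_\rho+\varepsilon n/3$. Then
$$\mathrm{LB}(\mathcal F_O)\le\mathrm{Opt}_\rho+\tfrac23\varepsilon n+Z(O),\qquad Z(O)=\sum_t\gamma^t\,\mathbb E\Delta_O(y_t).$$
The law of $y_t$ does not depend on $O$. Lemma III.4 and (3) therefore give $\mathbb E_OZ\le CKne^{-c\sqrt n}$. Markov's inequality completes the proof. ∎

### B. Convex quadratic pieces

With the pieces used in the experiments of [1], restoring the exact constraint does not remove the obstruction.

**Proposition III.5.** Under the hypotheses of Theorem III.1, let $V$ be a maximum of $J$ convex quadratics that satisfies (5). If $n\ge C$ and $J\le e^{cn}$, then $V(0)\le\mathrm{Opt}_\rho+\varepsilon n$.

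*Proof.* We have $V\le V^*$, so $V$ forms a constant chain. Fix $y$ and write $V_j(y+z)=z^\top P_jz+b_j^\top z+c_j$. The growth bound on $V^*$ gives $0\preceq P_j\preceq L_*I$.

Take $\xi$ and $\zeta$ independent. By the Hanson–Wright inequality [16] and sub-Gaussian tail bounds, outside an event of probability $CJe^{-c'n}$ we have, for all $j$,
$$|\xi^\top P_j\xi-\zeta^\top P_j\zeta|\le\eta n,\qquad |b_j^\top(\xi-\zeta)|\le\eta\sqrt n\,|b_j|.$$
Put $e=\eta\sqrt n\,b_j/|b_j|$, or $e=0$ if $b_j=0$. When these bounds hold,
$$V_j(y+\xi)\le V_j(y+\zeta+e)+\eta n+2L_*\eta\sqrt n\,|\zeta|.$$
On the exceptional event, use $V\le V^*$ and Cauchy–Schwarz. Thus (7) holds with
$$\Delta(y)=C_0\eta n+C(n+|y|^2)(Je^{-c'n})^{1/2}.$$
Apply Lemma III.3 with $\eta$ small, and take $c=c'/2$. ∎

### C. Point-wise maxima of polynomials of logarithmic degree

A designer who knows the relevant directions of the plant can use ridge functions along them. The next result shows that the exact constraint achieves the same bound with a basis that does not depend on those directions.

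**Theorem III.6.** Let $\psi:\mathbb R\to\mathbb R$ be bounded and continuous, and let $A\in\mathbb R^{n\times n}$ have operator norm at most one. Suppose that
$$\Psi(x)=\sum_{i=1}^n\psi((Ax)_i)$$
satisfies $\Psi\le\mathcal T\Psi$. For each $\varepsilon>0$ there is $C=C(a,L,\gamma,\psi,\varepsilon)$ such that the following hold for $n\ge C$.

(a) There are at most $Cn$ polynomials of degree at most $C\log n$ whose maximum $V$ is bounded, satisfies (5), and has $V(0)\ge\Psi(0)-\varepsilon n$.

(b) If $\psi$ is Lipschitz, then $\mathrm{LB}(\mathcal P_d)\ge\Psi(0)-\varepsilon n$ for $d\ge C\sqrt n$.

Part (a) rests on the following approximation lemma.

**Lemma III.7.** Let $\psi$ be bounded and continuous, and let $\Lambda,\varepsilon>0$. For $n\ge C(\psi,\Lambda,\varepsilon)$ there are at most $Cn$ polynomials $p_j$ of degree at most $C\log n$ such that
$$\max_jp_j(x)\le\sum_i\psi(x_i)\quad\text{on }\mathbb R^n,\qquad \max_jp_j(x)\ge\sum_i\psi(x_i)-\varepsilon n\quad\text{if }|x|^2\le\Lambda n.$$

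*Proof.* See Appendix C-A. ∎

The construction approximates $\psi$ by $-\log q$ for a polynomial $q$, and multiplies $q$ over blocks of $O(\log n)$ coordinates. A spike adds only $O(\log n)$ to the logarithm of such a product. The maximum selects a partition in which no block receives too many spikes.

*Proof of Theorem III.6.* Let $|\psi|\le M$ and $F=(\Psi-\varepsilon|\cdot|^2)_+$. By (2) and non-negativity of the stage cost, $F\le\mathcal TF+C_0\varepsilon n$. Also, $F(x)=0$ when $|x|^2\ge Mn/\varepsilon$.

Apply Lemma III.7 with $\Lambda=M/\varepsilon$, and put
$$V(x)=\max\big\{0,\ \max_jp_j(Ax)-\varepsilon|x|^2\big\}.$$
Then $F-\varepsilon n\le V\le F$ on all of $\mathbb R^n$, so $V\le\mathcal TV+(C_0+1)\varepsilon n$. Subtracting $(C_0+1)\varepsilon n/(1-\gamma)$ from every piece gives (5). Rescaling $\varepsilon$ proves (a). For (b), see Appendix C-B. ∎

### D. Discussion

Theorem III.1 covers polynomials, splines, radial basis functions and random features alike, provided that they are chosen without the orientation of the plant. It says nothing about bases adapted to that orientation. Its proof also needs an input that reaches a ball, although $\delta$ may be any fixed positive number.

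The certificate in Theorem III.6(a) has $n^{O(\log n)}$ monomial coefficients. The theorem concerns the strength of formulation (5). We do not claim an efficient algorithm for optimizing over that non-convex formulation.

## IV. Examples

### A. Weakly coupled scalar subsystems

Let $(f_0,l_0,\mathcal U_0)$ be a scalar problem satisfying Assumption II.1 with $n=1$. Let $g^*$ be its optimal cost from zero, with Gaussian noise and $v\equiv0$. Form $n$ copies:
$$f(x,u)_i=f_0(x_i,u_i),\qquad l(x,u)=\sum_il_0(x_i,u_i),\qquad\mathcal U=\mathcal U_0^n.$$
The copies interact only through $\mathcal D$, and Assumption II.1 holds with the same constants.

**Lemma IV.1.** For every $\varepsilon>0$ there are $\delta_0\in(0,1]$ and a bounded Lipschitz $\psi$, both independent of $n$, with the following property. If $\mathcal D\subseteq B_{\delta_0}$, then $\Psi(x)=\sum_i\psi(x_i)$ satisfies $\Psi\le\mathcal T\Psi$ and
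$$n(g^*-\varepsilon)\le\Psi(0)\le V^*(0)\le ng^*.$$

*Proof.* Multiply $l_0$ by $\min\{1,(2-|x|/R)_+\}$, and let $\psi_R$ be the resulting scalar value function. It is bounded, and it is Lipschitz because $\gamma a<1$. It satisfies the Bellman inequality of the original scalar problem.

For each $t$, the fourth moment of $x_t$ is bounded uniformly over policies. Together with the uniform decay in (3), this gives $\psi_R(0)\to g^*$ as $R\to\infty$. Fix $R$ with $\psi_R(0)\ge g^*-\varepsilon/2$.

An input $v\in B_{\delta_0}$ changes $\sum_i\psi_R(x^+_i)$ by at most $\mathrm{Lip}(\psi_R)\,\delta_0n$. Choose $\delta_0$ so that this is at most $(1-\gamma)\varepsilon n/2$, and set $\psi=\psi_R-\varepsilon/2$. The last inequality follows by taking $v\equiv0$. ∎

Theorem III.6(a) therefore gives nearly tight bounds whenever the coupling is weak enough.

For comparison, suppose that $l_0$ is globally Lipschitz in $x$, uniformly in $u$. Let $\rho$ put mass $p/2$ at each of $\pm p^{-1/2}$ and the rest at zero, so that $\mathbb E|\zeta_i|=\sqrt p$. Applying the optimal noise-free inputs shows that $\mathrm{Opt}_\rho$ exceeds the noise-free optimal cost by at most $C\sqrt p\,n$. Under the hypotheses of Theorem III.1, a basis of size $\exp(c\sqrt n)$ then certifies, in most orientations, at most $\varepsilon n$ more than the cost with no noise at all.

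### B. Input-constrained linear-quadratic problems

Take $f_0(x,u)=a(x+u)$, $l_0(x,u)=x^2+ru^2$ and $\mathcal U_0=[-1,1]$.

The weak input can also be box-constrained. By Kashin's theorem [17], there are a universal $\kappa_0>0$ and orthogonal matrices $W_n$ such that $\|z\|_1+\|W_n^\top z\|_1\ge\kappa_0\sqrt n\,|z|$ for all $z$. Comparing support functions, the set
$$\mathcal D=\tfrac{\delta_0}{2}\,[\,I\ \ W_n\,]\,[-1,1]^{2n}$$
satisfies $B_{\kappa_0\delta_0/2}\subseteq\mathcal D\subseteq B_{\delta_0}$.

Let $\rho$ be uniform on $\{\pm1\}$. The policy $u=-x$ is feasible in the $\rho$-problem, so
$$\mathrm{Opt}_\rho\le\frac{(1+r)\gamma}{1-\gamma}\,n. \tag{8}$$
Under Gaussian noise the input saturates. The function $y\mapsto\mathbb E(|y+\xi|-1)_+^2$ is even and convex, and its value at zero exceeds $0.15$. Every scalar policy thus has $\mathbb Ex_t^2\ge1+0.15a^2$ for $t\ge2$, and
$$g^*\ge\frac{(1+0.15\gamma a^2)\gamma}{1-\gamma}.$$

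There is already a gap for saturated integrators with the weights of the scalar example in [1]. For $a=1$, $\gamma=0.95$ and $r=0.1$, we have $\mathrm{Opt}_\rho\le20.9\,n$ and $g^*\ge21.7$. For unstable subsystems the ratio is unbounded.

**Corollary IV.2.** For every $\theta\in(0,1)$ there are $c,C>0$ and linear-quadratic problems with $n$ states, $3n$ box-constrained inputs, standard Gaussian noise and uniformly bounded matrix norms, such that the following hold for $n\ge C$.

1. If $\dim\mathcal F\le e^{c\sqrt n}$, then $\mathrm{LB}(\mathcal F_O)\le\theta V^*(0)$ outside a set of $O$ of probability $e^{-c\sqrt n}$.
2. Every maximum $V$ of at most $e^{cn}$ convex quadratics that satisfies (5) has $V(0)\le\theta V^*(0)$.
3. $\mathrm{LB}(\mathcal P_d)\ge(1-\theta)V^*(0)$ for $d\ge C\sqrt n$.
4. Some maximum $V\le V^*$ of at most $Cn$ polynomials of degree at most $C\log n$ satisfies (5) and has $V(0)\ge(1-\theta)V^*(0)$.

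*Proof.* Take $a=2$, $r=1$ and $\gamma<1/4$. By (8), $\mathrm{Opt}_\rho\le2n/3$.

In the scalar Gaussian problem, $x_{t+1}-2\ge2(x_t-2)+\xi_t$ under every policy. Jensen's inequality gives $\mathbb E[x_{1+k}^2\mid x_1]\ge4^k(x_1-2)_+^2$, so
$$g^*\ge\frac{\gamma\,\mathbb E(\xi-2)_+^2}{1-4\gamma}.$$
Choose $\gamma$ so that $g^*\ge2/\theta$, and apply Lemma IV.1 with $\varepsilon=1/3$. Then $\theta V^*(0)\ge n$. The four statements follow from Theorem III.1, Proposition III.5 and Theorem III.6 with $\varepsilon=1/3$. ∎

The space in item 3 can be taken of dimension $\exp(O(\sqrt n\log n))$. Hence $\sqrt n$ in Theorem III.1 cannot be replaced by a larger power of $n$.

## V. Conclusion

For Gaussian plants satisfying Assumption II.1 with a weak input in every direction, convex Bellman inequality methods need $\exp(\Omega(\sqrt n))$ orientation-independent basis functions to exploit more about the noise than its variance. For weakly coupled scalar subsystems, the exact point-wise maximum formulation needs only linearly many polynomials of logarithmic degree. The formulation of [1] can therefore be far stronger than the LP approach over any such basis, and convexifying it with constant multipliers loses this advantage.

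Two questions remain open. The first is whether logarithmic degree is necessary when the number of pieces is polynomial; we have excluded only convex quadratics. The second is whether a comparable construction exists for strongly coupled plants.

## Appendix A: Two Indistinguishable Disturbances

**Lemma A.1.** Let $\eta\in(0,1]$, let $\hat y$ be a unit vector, and let $Q$ be Haar distributed on the orthogonal matrices that fix $\hat y$. There are random vectors $Y=\xi+s$ and $N=\zeta+s'$, with $s,s'\in B_\eta$ and $s$ independent of $\xi$, such that every Borel $\varphi:\mathbb R^n\to[-1,1]$ satisfies
$$\mathbb E_Q\big|\mathbb E_Y\varphi(QY)-\mathbb E_N\varphi(QN)\big|\le Ce^{-c\sqrt n}.$$
The constants depend only on $(\eta,\rho)$.

We call a quantity *negligible* if it is at most $Ce^{-c\sqrt n}$. We may assume that $n$ is large. Put $D=\sqrt n$ and $\eta_1=\eta^2/100$. A small constant $\omega\in(0,1/4]$ is chosen below, and the constants implied by $O(\cdot)$ depend only on $\rho$.

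### A. Two scalar laws

Let $\mathsf g$ be the standard Gaussian law. The signed measure $\sigma_0=\mathsf g-\rho$ has vanishing moments of orders $0$ to $3$. Its Fourier transform $\hat\sigma_0(\tau)$ is therefore $\tau^4$ times a smooth function.

Fix a smooth even $\chi$, supported in $[-2,2]$ and equal to one on $[-1,1]$. Let $h$ be the real even function with transform $\hat\sigma_0(\tau)\chi(\tau/\omega)$. The function $\tau\mapsto\hat\sigma_0(\omega\tau)\chi(\tau)$ has $C^4$ norm $O(\omega^4)$. Integration by parts gives
$$|h(t)|=O\big(\omega^5(1+\omega|t|)^{-4}\big).$$
Let $b(t)$ be a constant multiple of $\omega^5(1+\omega|t|)^{-4}$, large enough that $b*\mathsf g\ge|h|$. The multiple depends only on $\rho$, because $b(t-t')\ge b(t)/16$ for $|t'|\le1$. Note that $\int(1+t^2)b(t)\,dt=O(\omega^2)$.

The measures
$$m_Y=\mathsf g+b*\mathsf g,\qquad m_N=\rho+b*\mathsf g+h$$
are positive. Their difference $\sigma=\sigma_0-h$ has total variation $O(1)$, and $\hat\sigma=0$ on $[-\omega,\omega]$.

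Put $w(t)=e^{-t^2/(2D)}$, and let $\rho_Y,\rho_N$ be the probability laws proportional to $w\,m_Y$ and $w\,m_N$. Both normalizing constants are $1+O(\omega^2+1/D)$.

**These laws nearly agree on analytic functions.** If $F$ is holomorphic near the strip $|\operatorname{Im}z|\le\omega D$ and bounded by $M$ on it, then
$$\Big|\int F\,d\rho_Y-\int F\,d\rho_N\Big|\le CMe^{-\omega^2D/2}. \tag{9}$$
Indeed, shifting the contour to an edge of the strip gives
$$|\widehat{Fw}(\tau)|\le M\sqrt{2\pi D}\;e^{\omega^2D/2-\omega D|\tau|}.$$
By Fourier inversion, only $|\tau|\ge\omega$ contributes to $\int Fw\,d\sigma$. So $|\int Fw\,d\sigma|\le CMe^{-\omega^2D/2}$. The case $F=1$ bounds the difference of the normalizing constants, and (9) follows.

### B. The spikes have small energy

Put $\kappa^2=D/(D+1)$. Completing the square shows that a sample of $\rho_Y$ has the form $\kappa\xi_i+S_i$, with $\xi_i$ standard Gaussian and $S_i$ independent of $\xi_i$. Here $S_i/\kappa^2$ has law proportional to a unit atom at zero plus the density $e^{-t^2/(2D+2)}b(t)$.

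Now let $\rho$ be supported in $[-R,R]$, and let $Z_N$ be the normalizing constant of $\rho_N$. Then $\rho_N$ is the sum of $Z_N^{-1}w(R)\rho$ and the positive remainder
$$Z_N^{-1}\big[(w-w(R))\rho+w\,(b*\mathsf g+h)\big].$$
We can therefore write a sample $X_i$ of $\rho_N$ as $\zeta_i+S_i$ with $\zeta_i\sim\rho$. On the first component take $S_i=0$. On the remainder draw $\zeta_i$ independently, so that $S_i^2\le2X_i^2+2R^2$.

In both cases, apply $e^z-1\le ze^z$ with $z=S_i^2/(4D)$. The Gaussian weight absorbs $e^z$, and we obtain
$$\mathbb E\,e^{S_i^2/(4D)}\le1+O\big((\omega^2+1/D)/D\big).$$

Let $X$ be any vector with independent coordinates, each of law $\rho_Y$ or $\rho_N$. Markov's inequality gives
$$\mathbb P(|S|>\eta_1\sqrt n)\le\exp\Big(-\frac nD\Big[\frac{\eta_1^2}4-O(\omega^2+1/D)\Big]\Big).$$
Fix $\omega$ so small that this is negligible.

The coordinates of $X-S$ are independent, centered and uniformly sub-Gaussian, with variance $\kappa^2$ or $1$. Consequently, for any fixed orthogonal projection $P$ of rank at most two,
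$$\big||X|-\sqrt n\big|\le2\eta_1\sqrt n,\qquad|PX|\le2\eta_1\sqrt n \tag{10}$$
outside an event of negligible probability.

### C. Definition of $Y$ and $N$

Let $X^Y\sim\rho_Y^{\otimes n}$ and $X^N\sim\rho_N^{\otimes n}$. Let $\Pi$ be the projection onto $\hat y^\perp$, and put $d=\lfloor\omega^2\sqrt n/8\rfloor$. Take independent $\log\lambda\sim\mathcal N(\eta_1,1/d)$ and $\xi_0\sim\mathcal N(0,1)$, and define
$$Y_0=\lambda\Pi X^Y+\xi_0\hat y,\qquad N_0=\lambda\Pi X^N+\xi_0\hat y.$$
The random scale $\lambda$ prevents a test function from exploiting the norm. Outside a negligible event, $|\log\lambda-\eta_1|\le\eta_1/2$, and then $0\le\lambda^2\kappa^2-1\le4\eta_1$.

Given such a $\lambda$, the vector $Y_0$ has the law of $\xi+s$, where
$$s=\sqrt{\lambda^2\kappa^2-1}\;\Pi\xi'+\lambda\Pi S$$
and $\xi,\xi'$ are independent standard Gaussian vectors. Outside a negligible event, $|s|\le(4\sqrt{\eta_1}+2\eta_1)\sqrt n\le\eta\sqrt n$.

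Likewise, (10) shows that $s'=N_0-\zeta$ has norm at most $7\eta_1\sqrt n$ outside a negligible event.

Set $s=0$ and $s'=0$ on their respective exceptional events. The event for $s$ does not involve $\xi$, so independence is preserved. This defines $Y$ and $N$, at negligible total variation distance from $Y_0$ and $N_0$.

### D. Proof of Lemma A.1

It suffices to treat $Y_0$ and $N_0$. Averaging over $\xi_0$ turns $\varphi$ into a function on $\hat y^\perp$ that is still bounded by one. Let $\alpha(Q)$ be the sign of the difference in the lemma. We must show that
$$\mathbb E\big[\alpha(Q)\,\varphi(\lambda Q\Pi X)\big]$$
changes negligibly between $X=X^Y$ and $X=X^N$.

On each sphere about the origin of $\hat y^\perp$, split $\varphi=\varphi_{\rm lo}+\varphi_{\rm hi}$ into spherical harmonics of degree at most $d$ and above $d$. Both parts have norm at most one in $L^2$ of the uniform probability measure on every sphere. At the origin set $\varphi_{\rm hi}=0$.

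**High degrees.** We use two standard formulas [18]. For $L^2$ functions $F,F'$ on the unit sphere of $\hat y^\perp$, with harmonic components $F_k,F'_k$,
$$\mathbb E_QF(Qz)F'(Qz')=\sum_kP_k(z^\top z')\langle F_k,F_k'\rangle.$$
The normalized Gegenbauer polynomials $P_k$ satisfy
$$P_k(t)=\mathbb E\big(t+\mathrm i\sqrt{1-t^2}\,\Theta\big)^k,$$
where $\Theta$ is one coordinate of a uniform point on $S^{n-3}$. Thus $|P_k|\le1$ on $[-1,1]$, and $|P_k(t)|\le2^{-k/2}+Ce^{-cn}$ for $|t|\le1/2$.

Let $W,W'$ be independent copies of $\lambda\Pi X$, and let $t$ be the cosine of their angle, with $t=1$ if either vanishes. By (10), $|t|\le1/2$ outside a negligible event. Hence
$$\mathbb E_Q\big(\mathbb E_W\varphi_{\rm hi}(QW)\big)^2=\mathbb E_{W,W'}\mathbb E_Q\,\varphi_{\rm hi}(QW)\varphi_{\rm hi}(QW')\le\mathbb E\sup_{k>d}|P_k(t)|$$
is negligible. By Cauchy–Schwarz, $\varphi_{\rm hi}$ contributes negligibly for both choices of $X$.

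**Low degrees.** Put
$$\Gamma(x)=\mathbb E_Q\,\alpha(Q)\varphi_{\rm lo}(Qx),\qquad\bar\Gamma(x)=\mathbb E_\lambda\Gamma(\lambda x).$$
Cauchy–Schwarz gives $|\Gamma|\le1$.

Fix a plane through the origin, with logarithmic radius $\varrho$ and angle $\vartheta$ as coordinates. For each $\varrho$, the function $\Gamma(\varrho,\cdot)$ is a trigonometric polynomial of degree at most $d$. It is therefore bounded by $e^{d|\operatorname{Im}\vartheta|}$ for complex $\vartheta$. Moreover,
$$\bar\Gamma(\varrho,\vartheta)=\sqrt{\frac d{2\pi}}\int\Gamma(\varrho',\vartheta)\,e^{-d(\varrho'-\varrho-\eta_1)^2/2}\,d\varrho'.$$
So $\bar\Gamma$ is entire in $(\varrho,\vartheta)$, and it is bounded by $e^{2d}$ when both imaginary parts are at most one in modulus.

Now replace the coordinates of $X^Y$ by those of $X^N$ one at a time. At step $i$, condition on all other coordinates and let $z$ denote the $i$th. Let $\mathbf e_i$ be the $i$th unit vector. If $\Pi\mathbf e_i=0$, nothing changes.

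Otherwise $\Pi X$ moves along a line as $z$ varies. The distance $H$ from this line to the origin is the norm of the component of $X$ orthogonal to $\hat y$ and $\mathbf e_i$. It does not depend on $z$. By (10), $H\ge\sqrt n/2$ outside a negligible event, on which we simply use $|\bar\Gamma|\le1$.

Along the line, for a real constant $z_0$,
$$\varrho=\log H+\tfrac12\log(1+t^2),\qquad\vartheta=\arctan t,\qquad t=\frac{|\Pi\mathbf e_i|\,z+z_0}{H}.$$
If $|\operatorname{Im}z|\le\omega D$, then $|\operatorname{Im}t|\le1/2$. On this strip, $\varrho$ and $\vartheta$ are holomorphic in $t$ with derivatives bounded by $2$. Their imaginary parts are thus at most one in modulus.

We may therefore apply (9) with $M=e^{2d}\le e^{\omega^2D/4}$. Each replacement changes $\mathbb E\bar\Gamma(\Pi X)$ negligibly, and so do all $n$ replacements together. ∎

## Appendix B: Proof of Lemma III.4

Non-negativity follows by taking $V=0$.

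For measurability, write $V=\tilde V(O\,\cdot)$, where $\tilde V$ ranges over a closed subset of $\mathcal F$ that does not depend on $O$. By Fatou's lemma, $V^\downarrow(y)$ is upper semicontinuous in $(\tilde V,O,y)$. The term $\mathbb EV^\uparrow(y+\zeta)$ is continuous, because $\zeta$ is bounded. The supremum of their difference over a compact set of $\tilde V$ is therefore upper semicontinuous. A countable exhaustion by compact sets shows that $\Delta_O(y)$ is Borel.

Fix $y$, choose a unit vector $\hat y$ whose span contains $y$, and take $Q,Y,N$ from Lemma A.1. Denote the bound in that lemma by $\epsilon_n$, and put $m=n+|y|^2$. By invariance of Haar measure, it suffices to bound $\mathbb E_Q\Delta_{OQ}(y)$ for each fixed $O$. Since $Qy=y$,
$$\Delta_{OQ}(y)=\sup_V\big[V^\downarrow(y)-\mathbb EV^\uparrow(y+Q\zeta)\big],$$
where $V\in\mathcal F_O$ and $V\le L_*(n+|\cdot|^2)$. Only functions with $V^\downarrow(y)\ge0$ matter.

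Let $\mu$ be the law of $y+QY$. It has full support. Every function that matters satisfies $\int V\,d\mu\ge V^\downarrow(y)\ge0$, and therefore
$$\|V\|_{L^1(\mu)}\le2\int V_+\,d\mu\le Cm.$$
By Auerbach's lemma, the normed space $\mathcal F_O\cap L^1(\mu)$ has a basis of at most $K$ unit vectors $\varphi_k$ whose coordinate functionals have norm one. Thus $V=\sum_k\alpha_k\varphi_k$ with $|\alpha_k|\le Cm$.

For $\tau>0$, let $E=\{x:\max_k|\varphi_k(x)|\le\tau\}$. Markov's inequality gives $\mu(E^c)\le K/\tau$. For each fixed $Q$, the upper bound on $V$ and Cauchy–Schwarz give
$$V^\downarrow(y)\le\mathbb EV(y+QY)\le\mathbb E(V1_E)(y+QY)+Cm\,\mathbb P(y+QY\notin E)^{1/2}.$$
Since $N-\zeta\in B_\eta$, we also have
$$\mathbb E(V1_E)(y+QN)\le\mathbb EV^\uparrow(y+Q\zeta).$$
Combining the two,
$$\Delta_{OQ}(y)\le Cm\Big[\mathbb P(y+QY\notin E)^{1/2}+\sum_k\big|\mathbb E(\varphi_k1_E)(y+QY)-\mathbb E(\varphi_k1_E)(y+QN)\big|\Big].$$
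Average over $Q$, and apply Lemma A.1 to each function $\tau^{-1}(\varphi_k1_E)(y+\cdot)$. This gives
$$\mathbb E_Q\Delta_{OQ}(y)\le Cm\big[(K/\tau)^{1/2}+K\tau\epsilon_n\big].$$
The choice $\tau=\epsilon_n^{-2/3}$ yields the bound $CKm\,\epsilon_n^{1/3}$. ∎

## Appendix C: Polynomial Constructions

### A. Proof of Lemma III.7

Adding a constant, we may assume that $0\le\psi\le M$. Put $\theta=\varepsilon/(8+4\Lambda)$.

**Replacing $\psi$ by a logarithm.** The function $q_1=(e^{-\psi}-e^{-M})^{1/2}$ is continuous, with values in $[0,1]$. Every bounded continuous function can be approximated by polynomials in the uniform norm with a Gaussian weight [19]. So for any $\theta'\in(0,1]$ there is a polynomial $q_0$ with $|q_0(t)-q_1(t)|\le\theta'e^{\theta t^2/2}$ on $\mathbb R$.

Set $q=e^{-M}+q_0^2$, so that $e^{-M}\le q(t)\le5e^{\theta t^2}$. For $t^2\ge(M+2)/\theta$, these bounds imply
$$|\psi(t)+\log q(t)|\le2\theta(1+t^2). \tag{11}$$
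Taking $\theta'$ small gives (11) on the remaining compact interval as well.

**Choosing the partitions.** For $|x|^2\le\Lambda n$, put $z_i=\log q(x_i)$, and let $\hat z_i$ be $z_i$ rounded up to a multiple of $\theta$. Since $q$ is a polynomial bounded away from zero, there is $c_1>0$ with $e^{c_1|\hat z_i|}\le C(1+x_i^2)$. Hence
$$\frac1n\sum_ie^{c_1|\hat z_i|}\le C. \tag{12}$$
In particular $\|\hat z\|_1\le Cn$, so at most $e^{Cn}$ vectors $\hat z$ occur.

Fix block sizes in $[b,2b)$ that sum to $n$, and assign the indices to blocks by a uniformly random permutation. Exponential moments of a sum sampled without replacement are at most those with replacement [20, Theorem 4]. By (12) and Chernoff's bound, the mean of $\hat z$ on a given block exceeds its overall mean by $\theta$ with probability at most $e^{-cb}$.

Take $b=\lceil c^{-1}\log(2n)\rceil$. With probability at least $1/2$, no block then has this excess. A union bound over $\hat z$ gives a list of $Cn$ partitions with the following property. For every $x$ with $|x|^2\le\Lambda n$, some partition on the list satisfies
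$$\frac1{|I|}\sum_{i\in I}z_i\le\bar z+2\theta\quad\text{for all its blocks }I,\qquad\text{where }\bar z=\frac1n\sum_iz_i. \tag{13}$$

**The pieces.** By (12), $|\bar z|$ is at most a constant $C_1$. For each partition on the list and each $\mu\in\theta\mathbb Z$ with $|\mu|\le C_1+3\theta$, define
$$p(x)=-n\mu-\sum_Ie^{-\mu|I|}\prod_{i\in I}q(x_i)-2\theta(n+|x|^2).$$
There are $O(n)$ such polynomials, each of degree $O(\log n)$. Applying $e^t\ge t$ to each block, and then (11), gives for every $x\in\mathbb R^n$
$$p(x)\le-\sum_i\log q(x_i)-2\theta(n+|x|^2)\le\sum_i\psi(x_i).$$

For $|x|^2\le\Lambda n$, choose the partition in (13) and $\mu\in[\bar z+2\theta,\bar z+3\theta]$. Each block term is then at most one. Using (11) again,
$$p(x)\ge\sum_i\psi(x_i)-3\theta n-\frac nb-4\theta(1+\Lambda)n.$$
For large $n$ we have $1/b\le\theta$, so the loss is at most $\varepsilon n$. ∎

### B. Proof of Theorem III.6(b)

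Let $|\psi|\le M$, and choose an integer $H$ with $\gamma^HM\le\varepsilon$. Put $R=4\max\{a,L+3\}$ and $R_t=R^{t+1}\sqrt n$.

By Jackson's theorem, there are an integer $k\in[\sqrt n,C\sqrt n]$ and a polynomial $P$ of degree at most $k$ with $|P-\psi|\le\varepsilon$ on $[-2R_H,2R_H]$. Outside this interval, the Chebyshev growth bound gives $|P(z)|\le(M+\varepsilon)(|z|/R_H)^k$. Define
$$\hat\Psi(x)=\sum_iP((Ax)_i),\qquad G_t(x)=(|x|/R_t)^{2k}.$$
Take $n$ so large that $(2M+\varepsilon)n\le2^k$, $k\le n$ and $\varepsilon n\ge1$. Since $|(Ax)_i|\le|x|$,
$$|\hat\Psi-\Psi|\le\varepsilon n+G_H\le\varepsilon n+G_t\qquad(0\le t\le H). \tag{14}$$

Minkowski's inequality gives $(\mathbb E|x^+|^{2k})^{1/(2k)}\le a|x|+(L+3)\sqrt n$ for all inputs. Hence
$$\mathbb EG_{t+1}(x^+)\le4^{-k}(G_t(x)+1)\le\tfrac13(G_t(x)+1). \tag{15}$$

Set $c_H=(M+\varepsilon)n$ and $c_t=\gamma c_{t+1}+4\varepsilon n$ for $t<H$. Define
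$$V_t=\hat\Psi-2G_t-c_t\quad(t\le H),\qquad V_t=0\quad(t>H).$$
For $t<H$, inequalities (14), (15) and $\Psi\le\mathcal T\Psi$ give
$$\mathcal TV_{t+1}\ge\Psi-\varepsilon n-G_t-1-\gamma c_{t+1}\ge\Psi+\varepsilon n-G_t-c_t\ge V_t.$$
Also $V_H\le0\le\mathcal T0$. Backward induction gives $V_t\le V^*$, so these functions form a chain in $\mathcal P_{2k}$.

Finally, $V_0(0)\ge\Psi(0)-\varepsilon n-c_0\ge\Psi(0)-C_0\varepsilon n$. Rescaling $\varepsilon$ completes the proof. ∎

## References

[1] P. N. Beuchat, J. Warrington and J. Lygeros, "Accelerated point-wise maximum approach to approximate dynamic programming," arXiv:1901.03619, 2019.

[2] P. J. Schweitzer and A. Seidmann, "Generalized polynomial approximations in Markovian decision processes," *J. Math. Anal. Appl.*, vol. 110, 1985.

[3] D. P. de Farias and B. Van Roy, "The linear programming approach to approximate dynamic programming," *Oper. Res.*, vol. 51, 2003.

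[4] Y. Wang, B. O'Donoghue and S. Boyd, "Approximate dynamic programming via iterated Bellman inequalities," *Int. J. Robust Nonlinear Control*, vol. 25, 2015.

[5] T. H. Summers et al., "Approximate dynamic programming via sum of squares programming," *European Control Conference*, 2013.

[6] P. N. Beuchat, A. Georghiou and J. Lygeros, "Performance guarantees for model-based approximate dynamic programming in continuous spaces," arXiv:1602.07273.

[7] M. Korda, D. Henrion and C. N. Jones, "Convergence rates of moment-sum-of-squares hierarchies for optimal control problems," arXiv:1609.02762.

[8] A. R. Barron, "Universal approximation bounds for superpositions of a sigmoidal function," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

[9] P. N. Beuchat, J. Warrington and J. Lygeros, "Point-wise maximum approach to approximate dynamic programming," *IEEE Conference on Decision and Control*, 2017.

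[10] A. A. Sherstov, "The pattern matrix method," *SIAM J. Comput.*, vol. 40, 2011.

[11] I. Diakonikolas, D. M. Kane and A. Stewart, "Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures," *FOCS*, 2017.

[12] B. Klartag and O. Regev, "Quantum one-way communication can be exponentially stronger than classical communication," *STOC*, 2011.

[13] M. Bun, R. Kothari and J. Thaler, "The polynomial method strikes back: tight quantum query bounds via dual polynomials," *STOC*, 2018.

[14] M. Ajtai, "$\Sigma^1_1$-formulae on finite structures," *Ann. Pure Appl. Logic*, vol. 24, 1983.

[15] O. Hernández-Lerma and J. B. Lasserre, *Discrete-Time Markov Control Processes*. Springer, 1996.

[16] M. Rudelson and R. Vershynin, "Hanson–Wright inequality and sub-gaussian concentration," *Electron. Commun. Probab.*, vol. 18, 2013.

[17] B. S. Kashin, "Diameters of some finite-dimensional sets and classes of smooth functions," *Izv. Akad. Nauk SSSR Ser. Mat.*, vol. 41, 1977.

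[18] C. Müller, *Spherical Harmonics*. Springer, 1966.

[19] D. S. Lubinsky, "A survey of weighted polynomial approximation with exponential weights," *Surv. Approx. Theory*, vol. 3, 2007.

[20] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.
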